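# Efficiency under prior probability shift: an elementary proof from moment and overlap conditions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under prior probability shift, two populations share the conditional distribution of the covariates given the outcome, while their outcome distributions differ. Huang et al. (2024) used profile likelihood theory to show that the maximum likelihood estimator of a parametric regression model, fitted to samples from both populations, is strongly consistent, asymptotically normal, and semiparametrically efficient. We give a short proof of all three conclusions. We assume comparable sample sizes, a regular model with a compact parameter space and square-integrable additive envelopes, a bounded density ratio between the two covariate distributions, and a second moment condition on the dependence between outcome and covariates. A single likelihood comparison gives both consistency and the root-$n$ rate, and the divergence that it controls is the Taylor remainder in the score equations. No Donsker theorem or uniform convergence over the nuisance parameter is needed. Outcomes and covariates may be discrete or continuous, and need not be bounded.

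**KEYWORDS:** dataset shift; likelihood inequality; profile likelihood; semiparametric efficiency.

## 1 INTRODUCTION

Regression models are often fitted to data from several sources, and the sources seldom represent the same population. A referral clinic, for example, sees more severe disease than a community survey does, although patients with a given severity may look alike in the two settings. This kind of dataset shift is called prior probability shift (Storkey, 2009). It is also produced by case-control and other outcome-dependent designs.

Saerens et al. (2002) adjusted for the shift after fitting the model to one dataset. Huang et al. (2024) instead maximized the likelihood of both datasets, leaving the first covariate distribution and the second outcome distribution unspecified. Their main result, stated as their Theorems 2–4, is that this estimator is strongly consistent, asymptotically normal, and efficient. Their argument establishes identifiability and a Glivenko–Cantelli theorem over the whole infinite-dimensional parameter, shows that an information operator is onto and continuously invertible, and applies the theory of Murphy et al. (1997) and Murphy and van der Vaart (2000), which rests on Donsker conditions. We know of no other proof. Related biased sampling models were analyzed by Gill et al. (1988), Gilbert (2000), and Tang et al. (2021). Lee et al. (2025) avoided empirical process conditions in other semiparametric models by using contiguous sieves.

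In this paper, we work directly with the finitely many jump sizes. We compare the estimator with a reweighted empirical distribution built from the true parameter. The comparison bounds an average of $e^t-1-t$, where $t$ is the log ratio of a fitted mass to a reference mass. This bound yields consistency and the rate. Since $e^t-1-t$ is also the error in linearizing a fitted mass, the same bound controls the remainder in the score equations. What is left is one lemma on double averages of fixed functions.

Several ingredients are borrowed. Comparison with a discrete distribution built from the true parameter is the consistency device of Murphy (1994) and Murphy et al. (1997), and the weights are of the type used in biased sampling (Gill et al., 1988). The closest argument is that of Rigollet and Stromme (2025). For entropic optimal transport with a bounded cost, they obtained parametric rates from concavity of the empirical criterion and the size of its gradient at the truth. We adapt their idea to unbounded log densities with an unknown parameter, and reuse the resulting bound to obtain the limit distribution. Expansion of the score equation in the least favorable direction is standard (van der Vaart, 1998, Section 25.8).

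The regularity conditions of Huang et al. (2024) appear only in their online supplement, which we were unable to consult. Our account of their proof follows their main text. We prove the full conclusions of their Theorems 2–4, for the same estimator, under Conditions C1–C4 below, but we have not checked that their conditions imply ours. Our conditions cover regular models with positive smooth densities on compact supports, as well as both of their simulation Scenarios (I) and (II), in which the covariates are unbounded.

Section 2 presents the estimator, the conditions, and the results. Section 3 checks the conditions in examples, and Section 4 compares the two proofs. Complete proofs follow in the Supplementary Materials.

## 2 ESTIMATION AND INFERENCE UNDER PRIOR PROBABILITY SHIFT

### 2.1 Profile likelihood estimation

We write $\mu g=\int g\,d\mu$. In the first population $P_1$, the covariate vector $X$ has distribution $G$, and the outcome $Y$ has conditional density $f(y\mid x;\theta_0)$ with respect to a fixed measure, where $\theta_0\in\Theta\subset\mathbb R^d$. In the second population $P_2$, the outcome has distribution $F$ and the law of $X$ given $Y$ is unchanged. Thus
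$$
dP_2=k\,dF\,dG,\qquad k(y,x)=\frac{f(y\mid x;\theta_0)}{\int f(y\mid x';\theta_0)\,dG(x')}, \tag{1}
$$
where the denominator is finite. For a function $g(y,x)$, put
$$
Sg(y)=\int gk\,dG,\qquad Tg(x)=\int gk\,dF,\qquad r=T1 .
$$
Then $S$ is conditional expectation given $Y$, and the covariate distribution under $P_2$ is $r\,dG$.

We observe samples of sizes $n_1$ and $n_2$, with empirical distributions $\mathbb P_1$ and $\mathbb P_2$. The index $i$ runs over all $n=n_1+n_2$ observations, and $j$ runs over the second sample. The maximum likelihood estimator of $F$ is the empirical distribution $F_n$ of the $Y_j$. With mass $p_i$ placed at $X_i$, the rest of the log-likelihood is
$$
\ell(\theta,p)=\sum_i\log f(Y_i\mid X_i;\theta)+\sum_i\log p_i-\sum_j\log\sum_i f(Y_j\mid X_i;\theta)p_i. \tag{2}
$$
Let $(\widehat\theta,\widehat p)$ be any measurable maximizer over $\theta\in\Theta$ and probability vectors $p$, and let $\widehat G=\sum_i\widehat p_i\delta_{X_i}$. This is the estimator of Huang et al. (2024).

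Write $\kappa_n=n_1/n$, $\lambda_n=n_2/n$, and
$$
c_\theta=\log\{f(y\mid x;\theta)/f(y\mid x;\theta_0)\},\qquad s=\dot c_{\theta_0},
$$
where dots denote derivatives in $\theta$. We use the following conditions.

**C1 (Sampling).** The samples are initial segments of two independent i.i.d. sequences, and $\kappa_n\to\kappa\in(0,1)$. We put $\lambda=1-\kappa$.

**C2 (Smoothness).** The set $\Theta$ is compact, $\theta_0$ is an interior point, and $f>0$. For each $(y,x)$, $c_\theta$ is continuous on $\Theta$ and twice continuously differentiable on a closed ball around $\theta_0$. On these respective sets, $c_\theta$ and its two derivatives are bounded in norm by $A(x)+B(y)$, where $A$ and $B$ are finite and nonnegative and $GA^2+P_1B^2+FB^2<\infty$.

**C3 (Regularity of the first model).** The parameter is identifiable in the first population, that is, $P_1c_\theta<0$ for $\theta\ne\theta_0$. Under $P_1$, $E(s\mid X)=0$, and $I=P_1ss^{\mathrm T}=-P_1\ddot c_{\theta_0}$ is nonsingular.

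**C4 (Overlap and dependence).** The function $r$ is bounded, and $P_2k=\iint k^2\,dF\,dG<\infty$.

Under C2 a maximizer exists and has positive masses, because $\ell-\sum_i\log p_i$ is continuous on a compact set. Tied covariates receive equal masses, since averaging unequal masses increases $\sum_i\log p_i$ and changes no other term.

### 2.2 A likelihood inequality

The pooled covariates have average density $w_n=\kappa_n+\lambda_nr$ with respect to $G$. We therefore take as reference measures
$$
G_n=\frac1n\sum_i\frac{\delta_{X_i}}{w_n(X_i)},\qquad dQ_n=\frac{k}{m}\,dF_n\,dG_n,\qquad m(y)=\int k\,dG_n .
$$
The measure $G_n$ need not have total mass one, but for $g\in L^2(G)$ direct calculation gives
$$
E(G_ng)=Gg,\qquad \operatorname{var}(G_ng)\le Gg^2/n_1. \tag{3}
$$
The measure $Q_n$ is a probability distribution on the *grid* of all pairs $(Y_j,X_i)$. Define
$$
S_ng=\int g\frac km\,dG_n,\qquad T_ng=\int g\frac km\,dF_n,\qquad r_n=T_n1,
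$$
so that $Q_n$ has marginals $F_n$ and $r_n\,dG_n$. We write $|g|_\infty$ for the maximum of $|g|$ on the grid. The norm $\|\cdot\|$ is that of $L^2(G_n)$ for functions of $x$, and that of $L^2(F_n)$ for functions of $y$.

The fitted covariate distribution and the fitted second population can be written as
$$
d\widehat G=e^a\,dG_n,\qquad d\widehat Q=e^b\,dQ_n,\qquad b=a+c-\log S_ne^{a+c},\qquad c=c_{\widehat\theta}.
$$
With $\phi(t)=e^t-1-t\ge0$, define a divergence and a signed measure by
$$
D=\kappa_nG_n\phi(a)+\lambda_nQ_n\phi(b),\qquad M_n=\kappa_n\mathbb P_1+\lambda_n(\mathbb P_2-Q_n).
$$

**Lemma 1 (Likelihood inequality)** *Under C2 and C4, whenever $|r_n-r|_\infty\le\kappa_n/4$,*
$$
0\le D\le 2M_nc_{\widehat\theta}+4\|r_n-r\|^2/\kappa_n. \tag{4}
$$

The fitted masses do not appear on the right side of (4). Moreover, $\mathbb P_2$ and $Q_n$ both approximate $P_2$, so $M_nc_\theta$ behaves like the parametric log-likelihood ratio of the first sample. The next lemma makes this precise without reference to the estimator. Let $\mathcal E_q$ denote the functions satisfying $|g(y,x)|\le A'(x)+B'(y)$ for some nonnegative $A'\in L^q(G)$ and $B'\in L^q(F)$.

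**Lemma 2 (Double averages)** *Under C1 and C4, the following statements hold.*

*(a) $|r_n-r|_\infty\to0$ almost surely, and $Q_ng\to P_2g$ almost surely for each $g\in\mathcal E_1$.*

*(b) $\|r_n-r\|=O_p(n^{-1/2})$.*

*(c) If $g\in\mathcal E_2$ and $Sg=0$, then*
$$
\|S_ng\|+\|T_ng-Tg\|=o_p(1),\qquad Q_ng=G_nTg+o_p(n^{-1/2}).
$$

The lemmas are proved in Sections S1 and S2.

### 2.3 Statistical inference

Given (4), consistency follows as in a parametric model; see Section S3. We use the same symbol for a measure and its distribution function.

**Theorem 1 (Consistency)** *Under C1–C4, $\widehat\theta\to\theta_0$ and $\sup_x|\widehat G(x)-G(x)|\to0$ almost surely.*

The limit distribution involves one projection. As $r$ is bounded, $\kappa G(hg)+\lambda P_2\{(h-Sh)(g-Sg)\}$ is an inner product on $L^2(G)$ equivalent to the usual one. Let $h$ be the Riesz representer of $g\mapsto\lambda P_2\{(s-Ss)g\}$ in this inner product, taken componentwise, and put
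$$
\psi_1=s-h,\qquad \psi_2=\psi_1-S\psi_1 .
$$
The definition of $h$ says that $\kappa G(hg)=\lambda P_2(\psi_2g)$ for all $g\in L^2(G)$. Hence
$$
\kappa h=\lambda T\psi_2,\qquad Gh=0, \tag{5}
$$
where the second identity comes from $g=1$. Taking $g$ to be each component of $h$ gives $\lambda P_2\psi_2s^{\mathrm T}=\lambda P_2\psi_2\psi_2^{\mathrm T}+\kappa Ghh^{\mathrm T}$, while C3 gives $P_1\psi_1\psi_1^{\mathrm T}=I+Ghh^{\mathrm T}$. Therefore
$$
\Sigma:=\kappa P_1\psi_1\psi_1^{\mathrm T}+\lambda P_2\psi_2\psi_2^{\mathrm T}=\kappa I+\lambda P_2\psi_2s^{\mathrm T}, \tag{6}
$$
and $\Sigma\ge\kappa I$ is positive definite. The next two theorems are proved in Sections S4 and S5.

**Theorem 2 (Asymptotic normality)** *Under C1–C4,*
$$
\widehat\theta-\theta_0=\Sigma^{-1}(\kappa_n\mathbb P_1\psi_1+\lambda_n\mathbb P_2\psi_2)+o_p(n^{-1/2}). \tag{7}
$$
*In particular, $n^{1/2}(\widehat\theta-\theta_0)\to N(0,\Sigma^{-1})$ in distribution.*

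**Theorem 3 (Semiparametric efficiency)** *Under C1–C4, the efficiency bound for $\theta$ with $G$ and $F$ unknown equals $\Sigma^{-1}$. The estimator $\widehat\theta$ is regular and attains it.*

## 3 EXAMPLES

Condition C3 concerns only the ordinary regression model, so we discuss C2 and C4. Condition C4 holds whenever $k(y,x)\le K(y)$ with $FK<\infty$, because $r$ and $P_2k$ are then both at most $FK$.

*Compact supports.* Suppose that $Y$ and $X$ range over compact sets, $f$ is positive, and $f$ and its first two derivatives in $\theta$ are jointly continuous. Then $A$, $B$, and $K$ can be taken constant.

*Categorical outcomes.* If $Y$ takes finitely many values, then $k\le1/\min_yP_1(Y=y)$, so C4 is automatic. For logistic regression, the envelope can be a multiple of $1+|x|^2$, and a fourth moment of $G$ suffices. This covers Scenario (II) of Huang et al. (2024).

*Normal linear regression.* On a compact parameter set with variance bounded away from zero, the envelope can be a multiple of $1+|x|^2+y^2$. With bounded covariates, $k\le Ce^{C|y|}$ for a constant $C$, so any $F$ with sub-Gaussian tails is allowed. In Scenario (I) of Huang et al. (2024), the covariate is unbounded: $P_1$ is bivariate normal with squared correlation $0.8$, its outcome distribution is $F_1=N(-1,1.25)$, and $F=N(0,1)$. Here $dF/dF_1$ is bounded by a constant $C$. Thus $r\le C$ and $P_2k\le CP_1k=C/(1-0.8)$, and C4 again holds.

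## 4 DISCUSSION

Inequality (4) takes the place of identifiability and uniform convergence over $(\theta,G,F)$. Apart from the classical Glivenko–Cantelli theorem, the only class over which we need a uniform law is indexed by the finite-dimensional $\theta$. The same inequality gives $D=O_p(n^{-1})$. The error in linearizing the fitted masses is at most $D$ times the largest value of a square-integrable envelope in the sample, and that value is $o_p(n^{1/2})$. This observation replaces the Donsker conditions and the continuous inverse of the information operator, leaving only the projection that defines the efficient score.

We have treated the unpenalized estimator with fixed $d$. The results of Huang et al. (2024) on the fixed-point algorithm, likelihood ratio tests, and variable selection are separate and are not reproved here.

## SUPPLEMENTARY MATERIALS

Throughout, $C$ denotes a constant that does not depend on $n$. Vector-valued functions are treated componentwise.

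### S1 Proof of Lemma 1

We first note that
$$
|t|\le\{2\phi(t)\}^{1/2}+\phi(t),\qquad t\in\mathbb R. \tag{8}
$$
For $t\ge0$ this follows from $\phi(t)\ge t^2/2$. For $t<0$, put $z=|t|-\phi(t)=1-e^t$, and observe that $\phi(t)=-\log(1-z)-z\ge z^2/2$.

Let $p^0_i=1/\{nw_n(X_i)\}$ and $\tau=G_n1$. Dividing the masses by $\tau$ subtracts $n_1\log\tau$ from (2). Comparing the maximizer with $(\theta_0,p^0/\tau)$ therefore gives
$$
0\le\kappa_n\mathbb P_1c+\lambda_n\mathbb P_2c+G_n(w_na)-\lambda_nF_n\log S_ne^{a+c}+\kappa_n\log\tau .
$$
Since $G_ne^a=Q_ne^b=1$, we have
$$
\log\tau\le\tau-1=-G_na-G_n\phi(a)
$$
and
$$
F_n\log S_ne^{a+c}=Q_n(a+c-b)=G_n(r_na)+Q_nc+Q_n\phi(b).
$$
Substituting, and using $w_n=\kappa_n+\lambda_nr$, we obtain
$$
D\le M_nc+\lambda_nG_n\{(r-r_n)a\}.
$$
By (8) and the Cauchy–Schwarz inequality, the last term is at most
$$
\|r_n-r\|(2D/\kappa_n)^{1/2}+|r_n-r|_\infty D/\kappa_n\le 2\|r_n-r\|^2/\kappa_n+D/4+D/4 .
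$$
Rearranging gives (4). ∎

### S2 Proof of Lemma 2

Define the centered averages
$$
Ug=\int gk\,d(G_n-G),\qquad Vg=\int gk\,d(F_n-F),\qquad Wg=(F_n-F)Ug .
$$
From the definitions and the Cauchy–Schwarz inequality,
$$
m-1=U1,\qquad T_ng-Tg=Vg+T_n\{(1-m)g\},\qquad \|T_ng\|^2\le|r_n|_\infty Q_ng^2. \tag{9}
$$
Similarly, $G(Tg)^2\le CP_2g^2$ and $F(Sg)^2\le P_2g^2$. By C4, $k(Y_j,X_i)$ has second moment at most $C$ when $i\ne j$, and first moment at most $C$ when $i=j$.

*Part (a).* We use a classical complete convergence estimate, of the type due to Hsu and Robbins (1947). Let $\xi_1,\xi_2,\ldots$ be i.i.d. with mean zero and variance $\sigma^2$, and let $R_N=\max_{l\le N}|\xi_1+\cdots+\xi_l|$. If no increment exceeds $t$ in absolute value, the partial sums are within $2t$ of zero when they first leave $[-t,t]$. Restarting at that time gives the inequality of Hoffmann-Jørgensen (1974),
$$
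\Pr(R_N>3t)\le N\Pr(|\xi_1|>t)+\Pr(R_N>t)^2 .
$$
Put $z=\sigma^2/\epsilon^2$. Applying Kolmogorov's inequality and summing geometric series over $N=1,2,4,\ldots$, we get
$$
\sum_NN\Pr(R_N>3\epsilon N)\le E\sum_{N<|\xi_1|/\epsilon}N^2+\sum_NN\min(1,z/N)^2\le6z. \tag{10}
$$

Let $g$ be bounded. Conditionally on $X_i$, apply (10) to the variables $(gk)(Y_j,X_i)-Tg(X_i)$, $j\ne i$. Their conditional variance has expectation at most $C$. The factor $N$ in (10) allows a union bound over the first $N$ covariates of each sequence. The omitted terms with $j=i$ are uniformly $o(n)$ almost surely, because $P_2k<\infty$. The Borel–Cantelli lemma, with $n\le N<2n$, now gives $|Vg|_\infty\to0$ almost surely.

Next let $w=\kappa+\lambda r$, so that $w_n/w\to1$ uniformly. Apply the same argument conditionally on $Y_j$ to the centered variables $k(Y_j,X_i)/w(X_i)$, in each sample separately. This gives $|m-1|_\infty\to0$ almost surely. By (9),
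$$
|T_ng-Tg|_\infty\le|Vg|_\infty+C|1/m-1|_\infty\,|r+V1|_\infty\to0 .
$$
Taking $g=1$ proves the first assertion. By the strong law, $Q_ng=G_nT_ng\to GTg=P_2g$ for bounded $g$. For $g\in\mathcal E_1$, use
$$
|g|1\{|g|>2t\}\le2A'1\{A'>t\}+2B'1\{B'>t\}.
$$
The marginals of $Q_n$ are $F_n$ and $r_n\,dG_n$, and $|r_n|_\infty$ is eventually bounded. By the strong law, the limit superior of the $Q_n$-integral of the right side tends to zero as $t\to\infty$. This proves (a).

*Part (b).* For every nonrandom $g$ with $|g|\le1$,
$$
E\{\|Ug\|+\|Vg\|+n^{1/2}|Wg|\}\le Cn^{-1/2}, \tag{11}
$$
with $C$ independent of $g$. To see this, write $G_n-G$ and $F_n-F$ as averages of centered measures, one for each observation, and separate the terms with $i=j$.

In $Ug(Y_j)$ and $Vg(X_i)$, the terms with $i\ne j$ are centered and uncorrelated, so their contribution has second moment $O(n^{-1})$. The terms with $i=j$ contribute $O(n^{-1/2})$ to the expected norms, since the Euclidean norm of a vector is at most the sum of its absolute entries.

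In the double sum $nn_2Wg$, a term with $i\ne j$ has conditional mean zero given either of its two observations. Two such terms are thus uncorrelated unless they involve the same pair, and their sum has second moment $O(n^2)$. The terms with $i=j$ have total absolute mean $O(n)$. This proves (11).

Now (9) gives $\|r_n-r\|\le\|V1\|+|r_n|_\infty^{1/2}\|U1\|=O_p(n^{-1/2})$.

*Part (c).* The maximum of $n$ identically distributed square-integrable variables is $o_p(n^{1/2})$. Hence
$$
|g|_\infty=o_p(n^{1/2}),\qquad g\in\mathcal E_2. \tag{12}
$$
Write $g=g'+g''$, where $g''=g1\{|g|>\epsilon n^{1/2}\}$. For $g'$, the expectation in (11) is at most $C\epsilon$. With probability tending to one, $g''$ vanishes on the grid, and there we then have
$$
Ug''=-Sg'',\qquad Vg''=-Tg'',\qquad Wg''=P_2g''-F_nSg''-G_nTg''.
$$
The first two right sides have expected squared norms at most $CP_2(g'')^2\to0$. The third has absolute mean at most $3P_2|g''|\le3P_2(g'')^2/(\epsilon n^{1/2})$. As $\epsilon$ is arbitrary,
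$$
\|Ug\|+\|Vg\|+n^{1/2}|Wg|=o_p(1).
$$
Since $Sg=0$, we have $S_ng=Ug/m$, and so $\|S_ng\|=o_p(1)$. By (9) and part (a),
$$
\|T_ng-Tg\|\le\|Vg\|+|m-1|_\infty(|r_n|_\infty Q_ng^2)^{1/2}=o_p(1).
$$
Finally, $FUg=G_nTg$ because $P_2g=0$. Therefore
$$
Q_ng=F_n(Ug/m)=G_nTg+Wg+F_n\{(1/m-1)Ug\}.
$$
The last term is at most $|1/m|_\infty\|U1\|\,\|Ug\|=o_p(n^{-1/2})$ in absolute value. ∎

### S3 Proof of Theorem 1

Almost surely, and uniformly on the respective compact sets in C2,
$$
M_nc_\theta\to\kappa P_1c_\theta,\qquad M_n\ddot c_\theta\to\kappa P_1\ddot c_\theta, \tag{13}
$$
with limits continuous in $\theta$. This is the usual covering argument. By dominated convergence and compactness, the parameter set is covered by finitely many balls on each of which the supremum and infimum of the integrand differ by less than $\epsilon$ in $L^1(P_1+P_2)$. The strong law and Lemma 2(a), applied to these finitely many functions, give uniform convergence for each of $\mathbb P_1$, $\mathbb P_2$, and $Q_n$.

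By (4), (13), and Lemma 2(a),
$$
D-2\kappa P_1c_{\widehat\theta}\le o(1)\quad\text{almost surely}.
$$
Both $D$ and $-P_1c_{\widehat\theta}$ are nonnegative, so both tend to zero. Compactness and C3 give $\widehat\theta\to\theta_0$. From $|e^t-1|\le|t|+\phi(t)$ and (8),
$$
G_n|e^a-1|+Q_n|e^b-1|\le C(D^{1/2}+D). \tag{14}
$$
Thus $\widehat G-G_n\to0$ in total variation. The Glivenko–Cantelli theorem with the bounded weight $1/w$, together with $w_n/w\to1$, gives $\sup_x|G_n(x)-G(x)|\to0$ almost surely. ∎

### S4 Proof of Theorem 2

*Step 1: the rate.* Put $\eta=\widehat\theta-\theta_0$. The measures $\mathbb P_2$ and $Q_n$ have the same outcome marginal. Lemma 2(c) and (3) therefore give
$$
M_ns=\kappa_n\mathbb P_1s+\lambda_n(\mathbb P_2-Q_n)(s-Ss)=O_p(n^{-1/2}).
$$
Expand $M_nc_{\widehat\theta}$ in (4) to second order. By (13), Theorem 1, and Lemma 2(b),
$$
D+\kappa\eta^{\mathrm T}I\eta\le O_p(n^{-1/2})|\eta|+o_p(|\eta|^2)+O_p(n^{-1}).
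$$
Hence $\eta=O_p(n^{-1/2})$ and $D=O_p(n^{-1})$. Each atom of $G_n$ has mass at least $1/(Cn)$, so $\|\phi(a)\|\le Cn^{1/2}D$. Using (8) and $|c|\le|\eta|(A+B)$, we conclude that
$$
\|a\|=O_p(n^{-1/2}),\qquad Q_n(a+c)^2\le2|r_n|_\infty\|a\|^2+2Q_nc^2=O_p(n^{-1}). \tag{15}
$$

*Step 2: the score equation.* With probability tending to one, $\widehat\theta$ is interior to the ball in C2. Write $\widehat s=\dot c_{\widehat\theta}$. Differentiating (2) in $\theta$, and along $p_i\propto\widehat p_i\exp\{t^{\mathrm T}h(X_i)\}$ at $t=0$, gives
$$
\kappa_n\mathbb P_1\widehat s+\lambda_n(\mathbb P_2-\widehat Q)\widehat s=0,\qquad
\kappa_n(\mathbb P_1h-\widehat Gh)+\lambda_n(\mathbb P_2-\widehat Q)h=0 .
$$
Subtract the second equation from the first, and note that $\mathbb P_2-\widehat Q$ vanishes on functions of $y$. With $Z_n=\kappa_n\mathbb P_1\psi_1+\lambda_n\mathbb P_2\psi_2$, the result is
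$$
0=Z_n+\{M_n-\lambda_n(\widehat Q-Q_n)\}(\widehat s-s)+(\kappa_n\widehat Gh-\lambda_n\widehat Q\psi_2). \tag{16}
$$
By (12), $|\widehat s-s|_\infty\le|\eta|\,|A+B|_\infty=o_p(1)$. It follows from (13) and (14) that the middle term of (16) is $-\kappa I\eta+o_p(n^{-1/2})$.

*Step 3: linearization of the fitted masses.* Let $\bar\psi=\psi_2-S_n\psi_2$. Since $S_ne^b=1$ and $b-a-c$ depends only on $y$, we have the exact identities
$$
\begin{aligned}
\widehat Gh&=G_n\{h(1+a)\}+G_n\{h\phi(a)\},\\
\widehat Q\psi_2&=Q_n\psi_2+Q_n\{\bar\psi(a+c)\}+Q_n\{\bar\psi\phi(b)\}.
\end{aligned}
$$
Both $h$ and $\psi_2$ belong to $\mathcal E_2$. By (12), the two terms containing $\phi$ are bounded by
$$
C(|h|_\infty+|\psi_2|_\infty)D=o_p(n^{-1/2}).
$$
Replacing $\bar\psi$ by $\psi_2$ in the linear term changes it by at most $\|S_n\psi_2\|\{Q_n(a+c)^2\}^{1/2}$, which is $o_p(n^{-1/2})$ by Lemma 2(c) and (15). Also, $|c-s^{\mathrm T}\eta|\le|\eta|^2(A+B)$, and a product of two members of $\mathcal E_2$ lies in $\mathcal E_1$. Lemma 2(a) thus gives $Q_n(\psi_2c)=P_2(\psi_2s^{\mathrm T})\eta+o_p(n^{-1/2})$. Collecting terms,
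$$
\kappa_n\widehat Gh-\lambda_n\widehat Q\psi_2=G_n\{(1+a)\zeta_n\}-\lambda P_2(\psi_2s^{\mathrm T})\eta+o_p(n^{-1/2}),
$$
where, by (5),
$$
\zeta_n=\kappa_nh-\lambda_nT_n\psi_2=(\kappa_n-\lambda_n\kappa/\lambda)h-\lambda_n(T_n\psi_2-T\psi_2).
$$
The coefficient of $h$ in the last expression tends to zero, and $Gh=0$. Lemma 2(c) and (3) give $G_n\zeta_n=o_p(n^{-1/2})$ and $\|\zeta_n\|=o_p(1)$. By (15), $G_n\{(1+a)\zeta_n\}=o_p(n^{-1/2})$.

In view of (6), equation (16) now reads $\Sigma\eta=Z_n+o_p(n^{-1/2})$, which is (7). Since $P_1\psi_1=P_2\psi_2=0$, the central limit theorem gives $n^{1/2}Z_n\to N(0,\Sigma)$ in distribution. ∎

### S5 Proof of Theorem 3

Consider directions $e=(v,u_1,u_2)$, where $v\in\mathbb R^d$ and $u_1(x)$, $u_2(y)$ are bounded with $Gu_1=Fu_2=0$. Put $g_e=v^{\mathrm T}s+u_1$. We first verify that the scores in the two samples are $g_e$ and $g_e-Sg_e+u_2$, so that the information inner product is given by
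$$
\langle e,e\rangle=\kappa P_1g_e^2+\lambda P_2(g_e-Sg_e+u_2)^2 .
$$

Use the paths
$$
\theta_t=\theta_0+tv,\qquad dG^{(t)}\propto \exp(tu_1)1\{|tv|A\le1\}\,dG,\qquad dF^{(t)}\propto \exp(tu_2)1\{|tv|B\le1\}\,dF .
$$
The truncations remove probability $o(t^2)$. The square roots of the densities of $G^{(t)}$ and $F^{(t)}$ are therefore uniformly bounded and have $L^2$ derivatives $u_1/2$ and $u_2/2$ at zero. Relative to the truth, the square root of the conditional density of $X$ given $Y$ in the second population is $q_t/(Sq_t^2)^{1/2}$, with $0/0=0$, where
$$
q_t=\exp\{(c_{\theta_t}+tu_1)/2\}\,1\{|tv|A\le1,\ |tv|B\le1\}.
$$
We have $|q_t-1|\le C|t|(1+A+B)$, and $(q_t-1)/t\to g_e/2$ pointwise. Normalizing a vector at most doubles its distance from a given unit vector. Dominated convergence, first given $y$ and then over $y$, shows that $q_t/(Sq_t^2)^{1/2}$ has derivative $(g_e-Sg_e)/2$ in $L^2(P_2)$. Multiplying by the square root of the density of $F^{(t)}$ gives the stated score for the second sample.

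Recall that if the square root of a density relative to $P$ equals $1+tg/2+o(t)$ in $L^2(P)$, then the log-likelihood ratio of $N$ observations, with $Nt^2\to\gamma>0$, is $t\sum g-\gamma Pg^2/2+o_p(1)$ (van der Vaart, 1998, Theorem 7.2). Apply this with $t=n^{-1/2}$ to the second sample and to the covariates of the first. Expand the remaining term $n_1\mathbb P_1c_{\theta_t}$ by Taylor's theorem and C3. The full log-likelihood ratio is then
$$
n^{1/2}\{\kappa_n\mathbb P_1g_e+\lambda_n\mathbb P_2(g_e-Sg_e+u_2)\}-\tfrac12\langle e,e\rangle+o_p(1), \tag{17}
$$
so the model is locally asymptotically normal.

For $z\in\mathbb R^d$, the direction $e_z=(\Sigma^{-1}z,-h^{\mathrm T}\Sigma^{-1}z,0)$ is a limit of bounded directions in this inner product. Its scores are $z^{\mathrm T}\Sigma^{-1}\psi_1$ and $z^{\mathrm T}\Sigma^{-1}\psi_2$. By (5) and (6),
$$
\langle e_z,e\rangle=z^{\mathrm T}\Sigma^{-1}\{\kappa Iv-\kappa G(hu_1)+\lambda P_2(\psi_2s^{\mathrm T})v+\lambda P_2(\psi_2u_1)\}=z^{\mathrm T}v. \tag{18}
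$$
Thus $e_z$ represents the derivative of $z^{\mathrm T}\theta$, and $\langle e_z,e_{z'}\rangle=z^{\mathrm T}\Sigma^{-1}z'$.

The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) concerns locally asymptotically normal experiments indexed by an inner product space. It states that if the derivatives of the components of a parameter are represented by elements of the completed space, then the limit law of every regular estimator is $N(0,\Gamma)$ convolved with a probability law, where $\Gamma$ is the Gram matrix of those elements. Here $\Gamma=\Sigma^{-1}$.

By (7), (17), and (18), $n^{1/2}(\widehat\theta-\theta_0)$ and the log-likelihood ratio are jointly asymptotically normal with covariance $v$. By Le Cam's third lemma, the limit under the local alternative is shifted by this covariance. Hence $n^{1/2}(\widehat\theta-\theta_t)\to N(0,\Sigma^{-1})$ along each path with $t=n^{-1/2}$, so $\widehat\theta$ is regular and attains the bound. ∎

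Equation (18) also says that the information operator associated with $\langle\cdot,\cdot\rangle$ sends $e_z$ to $(z,0,0)$. The $\theta$-block of its inverse, which is how Huang et al. (2024) express the limiting covariance, is therefore our $\Sigma^{-1}$.
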